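# Coresets for Vector Summarization on Merge Trees: The Strahler Number Determines the Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Ozer and Rus approximate the mean of a set of vectors by a weighted mean of $O(1/\varepsilon)$ of them, with squared error at most $\varepsilon$ times the variance. For streaming and distributed data they merge these coresets along a balanced tree. We ask how the shape of the tree affects the coreset size. We prove that on every tree $T$ the optimal deterministic size is $\Theta(\mathrm{St}(T)/\varepsilon)$, where $\mathrm{St}(T)$ is the Strahler number. The lower bound holds even if each node knows all the data below it. In particular, an unbounded stream of $s$-sparse vectors can be summarized deterministically in $O(s/\varepsilon)$ words, which is the space that an off-line coreset already needs. For sparse vectors we also give one merging rule of size $O(s/\varepsilon)$ that works on all trees, and prove that every such rule has size $\Omega(s^{1/3}/\varepsilon)$.

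## 1 Introduction

Records of calls and meetings are collected on many devices and combined along a hierarchy of servers or time periods. Each record is a sparse vector, and the mean of a user's records describes that user's contacts. Feldman, Ozer and Rus [8] represent this mean by a *coreset*, a small weighted subset of the records. Each node of the hierarchy receives coresets from its children, discards some vectors, and forwards the rest.

In [8] the hierarchy is a balanced binary tree, even for a single stream, and the memory grows with the number $n$ of records. Is this growth caused by the data or by the tree? We answer by finding the optimal coreset size for every tree.

**Theoretical Contribution:** The *Strahler number* [17] of a leaf is $1$. If the largest number among the children of a node is $j$, the node gets $j$ when exactly one child attains it, and $j+1$ otherwise. Let $\mathrm{St}(T)$ be the number at the root. All of the following bounds are for deterministic algorithms.

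| Setting | Number of vectors | Where |
|---|---|---|
| A given tree $T$, arbitrary vectors | $\Theta(\mathrm{St}(T)/\varepsilon)$ | Theorems 1 and 3 |
| An unbounded stream of $s$-sparse vectors | $\Theta(1/\varepsilon)$, using $O(s/\varepsilon)$ words in total | Corollary 1 |
| One rule for all trees, $s$-sparse vectors | $O(s/\varepsilon)$ and $\Omega(s^{1/3}/\varepsilon)$ | Theorems 2 and 4 |

Thus a stream, or any number of streams reporting to one server, costs only a constant factor more than off-line data. The balanced binary tree is the worst tree for its number of leaves.

### 1.1 Solution Overview

**Locating the mean:** The exact mean may be dense, so we do not store it. Heavy Hitter counters instead define a small convex cell that contains it.

**Staying near the cell:** We merge samples by a derandomized rule. The squared error, relative to the variance, grows only when equal Strahler numbers meet. A slight bias toward the child with the smaller number keeps old outliers from inflating the error along long paths.

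**Staying inside the cell:** For sparse vectors, a vertex of a linear program keeps the weighted mean inside the cell, so nothing accumulates.

**Forcing the error to grow:** We give sibling subtrees different means but almost the same error vector. Whichever $k$ vectors the parent keeps, it inherits that error and adds a nearly orthogonal one of relative squared length about $1/k$.

### 1.2 Related Work

Off-line coresets of size $O(1/\varepsilon)$ follow from Maurey's sampling argument [16]. They are computed deterministically in [8] using Frank–Wolfe [7], and faster in [12]; see the survey [11]. Streaming and distributed versions use merge-and-reduce [3].

A streaming memory of $O(\varepsilon^{-1}\log n)$ vectors is stated in [8], without an analysis of the accumulated error. The usual analysis adds distances rather than squared distances, and so needs $O(h^2/\varepsilon)$ vectors per node on a tree of height $h$. In our normalization, this gives the deterministic streaming bound $O(\varepsilon^{-1}\log^3(\varepsilon n))$ of Karnin and Liberty [9] for unit vectors. Their method needs only inner products, whereas ours reads coordinates.

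Carathéodory's theorem gives $d+1$ vectors on any tree. Random sampling gives $O(1/\varepsilon)$ but may fail. We know of no earlier lower bound for merging beyond the off-line $\Omega(1/\varepsilon)$.

We borrow several tools. The counters are those of Misra and Gries [14], merged as in [1], with the tail bound of [4]. Our samples are reservoirs [18], and steering a reservoir toward a running mean appears in [15]. Shrinking a sample space one variable at a time is due to Koller and Megiddo [10]. The count of tight constraints in Theorem 2 follows Beck and Fiala [2]. The lower bounds use concentration of measure as in Euclidean Ramsey theory [13], and a pigeonhole regularization of the kind used in [6].

## 2 Problem Statement

Let $P$ be a multiset of $n$ vectors in $\mathbb R^d$, with mean $\bar p$ and variance $\sigma^2=\frac1n\sum_{p\in P}\|p-\bar p\|^2$. An *$\varepsilon$-coreset* is a subset of $P$ with a convex combination $\hat p$ such that
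$$\|\hat p-\bar p\|^2\le\varepsilon\sigma^2 .$$
A vector is *$s$-sparse* if it has at most $s$ non-zero entries; for arbitrary vectors take $s=d$. A word holds one real number or one index.

**Distributed computation.** Each leaf of a rooted tree $T$ holds a finite, possibly empty, multiset of vectors. In a *protocol of size $k$*, each leaf forwards at most $k$ of its vectors, and each inner node forwards at most $k$ of those it received. The vectors forwarded by the root must support an $\varepsilon$-coreset of the whole input.

The choice at a node may be any deterministic function of all the data in its subtree. Thus side messages are free, but a discarded vector cannot return. The side messages of our algorithms stay within the space bound for their vectors.

**Problem 1.** Given $T$ and $\varepsilon\in(0,1)$, find the smallest size of a protocol.

If $d\ge 2k$, then
$$k\ge 1/(2\varepsilon).\tag{1}$$
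Indeed, $2k$ orthonormal vectors have variance below $1$, and every convex combination of $k$ of them has squared error at least $1/(2k)$. Giving them disjoint supports of size $s$ shows that even an off-line coreset may need $\Omega(s/\varepsilon)$ non-zero entries.

**Negative entries.** Replace each entry $t$ by the pair $(\max\{t,0\},\max\{-t,0\})$. This preserves sparsity and increases neither distances nor the variance. The linear map back has norm $\sqrt2$. Hence our algorithms assume non-negative input and compute an $(\varepsilon/2)$-coreset.

## 3 New Coreset Algorithms

Each summary stores the number of vectors it represents. When non-empty multisets $A$ and $B$ are merged, we write
$$\alpha=\frac{|A|}{|A|+|B|},\qquad \beta=1-\alpha,\qquad \omega=\alpha\beta .$$
Subscripts $A$ and $B$ refer to the two inputs of the merge.

### 3.1 Counters

Fix an integer $M\ge2s$. A summary contains a vector $y\ge0$ with at most $M$ non-zero entries, and a number $\theta\ge0$. Its *cell* is
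$$Q=y+\theta K,\qquad K=\{z\in[0,1]^d:\|z\|_1\le2M\}.$$
A group of vectors with at most $M$ non-zero entries in total starts with $y=\bar p$ and $\theta=0$.

**Algorithm 1: Merge-Counters**

1. Set $y'\gets\alpha y_A+\beta y_B$.
2. Let $\lambda$ be the $(M+1)$-th largest entry of $y'$, or $0$ if there is none.
3. Set $y\gets\max\{y'-\lambda,0\}$ entrywise, and $\theta\gets\alpha\theta_A+\beta\theta_B+\lambda$.

### 3.2 Streaming and Distributed Data

Let $J=\mathrm{St}(T)$, $k=\lceil3000J/\varepsilon\rceil$, $M=32ks$ and $\gamma=18/k$. In addition to its counters, a summary stores an integer *rank* $j$ and a probability distribution on at most two $k$-tuples of input vectors. This distribution is stored explicitly, and no random bits are used.

For a tuple $x$, let $\hat x$ be its mean and let $\pi(x)$ be the point of the summary's cell nearest to $\hat x$. A batch of $k$ vectors is a summary of rank $0$ with one tuple. So is a single vector, whose tuple repeats it $k$ times.

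**Algorithm 2: Merge-Samples**

1. Name the inputs so that $j_A\ge j_B$. Set $j\gets\max\{j_A,j_B+1\}$ and run Algorithm 1.
2. Set $\alpha'\gets\alpha-\gamma\omega$ and $\beta'\gets\beta+\gamma\omega$.
3. Consider the following experiment. Draw tuples $a,b$ independently from the two summaries. Independently for each $i\le k$, let $x_i=a_i$ with probability $\alpha'$ and $x_i=b_i$ otherwise. An outcome has two costs,
$$\phi=\|\hat x-\alpha\pi(a)-\beta\pi(b)\|^2,\qquad \psi=\frac1k\sum_i\|x_i-\alpha'\hat a-\beta'\hat b\|^2 .$$
4. List the at most four pairs $(a,b)$ with their probabilities, and *prune* the list to two entries.
5. For $i=1,\dots,k$, split each entry according to the choice of $x_i$, and prune again.
6. Return the remaining tuples with their probabilities.

**Overview of pruning:** Each partial outcome defines a point in the plane, namely the conditional expectation of $(\phi,\psi)$. Move the weighted mean of these points straight down until it reaches the boundary of their convex hull. It is then a convex combination of two of them, which we keep with the new weights. Neither expected cost increases.

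**Running on a tree:** A leaf merges its vectors into one summary, singly or in batches of $k$, so its rank is at most $1$. An inner node starts from a child of largest Strahler number and merges in the others, skipping empty ones. By induction, the rank of every node is at most its Strahler number. The root outputs the stored tuple whose mean is nearer to its cell.

### 3.3 Sparse Vectors on Arbitrary Trees

Here $M=\lceil64s/\varepsilon\rceil$. A summary consists of counters and a weighted set of input vectors whose mean lies in the cell. We start from single vectors.

**Algorithm 3: Merge-Vertex**

1. Run Algorithm 1.
2. Multiply the two sets of weights by $\alpha$ and $\beta$. Let $p_1,p_2,\dots$ be the vectors of positive weight, and let $m$ be their weighted mean.
3. Return a vertex $w$ of the polytope
$$w\ge0,\quad \sum_i w_i=1,\quad \sum_i w_i\|p_i\|_1=\|m\|_1,\quad y\le\sum_i w_ip_i\le y+\theta\mathbf 1 .$$

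## 4 Correctness

**Lemma 1 (Cells).** *Every merge satisfies $\alpha Q_A+\beta Q_B\subseteq Q$. Every summary satisfies $\bar p\in Q$ and $\operatorname{diam}(Q)^2\le32s\sigma^2/M$.*

*Proof.* Since $y'$ has at most $2M$ non-zero entries, $y'-y\in\lambda K$. Convexity of $K$ gives the inclusion, and $\bar p\in Q$ follows by induction.

Let $H$ be a set of fewer than $M$ coordinates, and let $z_{-H}$ denote $z$ with those coordinates deleted. Each merge subtracts $\lambda$ from at least $M-|H|$ entries outside $H$. By induction,
$$(M-|H|)\,\theta+\|y_{-H}\|_1\le\|\bar p_{-H}\|_1.\tag{2}$$

Take $H$ to be the support of the input vector $p^*$ nearest to $\bar p$. Every input vector satisfies $\|p_{-H}\|_1\le\sqrt s\,\|p-p^*\|$. The mean of $\|p-p^*\|^2$ is $\sigma^2+\|p^*-\bar p\|^2\le2\sigma^2$. Hence $\theta\le\sqrt{2s}\,\sigma/(M-s)\le2\sqrt{2s}\,\sigma/M$. Finally, $\|z-z'\|^2\le\|z\|^2+\|z'\|^2\le4M$ for $z,z'\in K$. ∎

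**Theorem 1 (Coreset for a given tree).** *For every tree $T$, Algorithm 2 gives a protocol of size $O(\mathrm{St}(T)/\varepsilon)$. On $s$-sparse input, each merge uses $O(ks)$ words and $O(ks\log(ks))$ operations, where $k=\lceil3000\,\mathrm{St}(T)/\varepsilon\rceil$.*

*Proof.* For a tuple $x$ drawn from a summary, put $r(x)=\hat x-\pi(x)$ and
$$U=\mathbb E\|r(x)\|^2,\qquad V=\mathbb E\,\frac1k\sum_i\|x_i-\hat x\|^2,\qquad W=V+4U .$$
Let $\kappa_j=10(1+36/k)^j$, so that $10\le\kappa_j\le11$ for $0\le j\le J$. We prove by induction that a summary of rank $j$ satisfies
$$W\le\kappa_j\sigma^2,\tag{3}$$
$$U\le1400\,j\sigma^2/k.\tag{4}$$
At rank $0$ we have $U=0$ and $V=\sigma^2$.

Consider a merge, so $j_A\le j$ and $j_B\le j-1$. Let $\omega'=\alpha'\beta'$, which lies in $[\omega/2,2\omega]$, and let
$$\Delta=\|\bar p_A-\bar p_B\|^2,\qquad G=\mathbb E\|r(a)-r(b)\|^2,\qquad Y=\mathbb E\|\pi(a)-\pi(b)\|^2 .$$
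By Lemma 1, the cells of $A$ and $B$ have squared diameters at most $\sigma_A^2/k$ and $\sigma_B^2/k$. We thus have
$$\sigma^2=\alpha\sigma_A^2+\beta\sigma_B^2+\omega\Delta,\qquad Y\le2\Delta+\frac4k(\sigma_A^2+\sigma_B^2),\qquad \mathbb E\|\hat a-\hat b\|^2\le2Y+2G.\tag{5}$$

The mean of a tuple minimizes the sum of squared distances to it, and pruning does not increase $\mathbb E\psi$. Hence
$$V\le\mathbb E\psi=\alpha'V_A+\beta'V_B+\omega'\,\mathbb E\|\hat a-\hat b\|^2\le\alpha'V_A+\beta'V_B+2\omega'G+4\omega Y.\tag{6}$$

Since $\alpha\pi(a)+\beta\pi(b)\in Q$, we also have $U\le\mathbb E\phi$. Splitting $\phi$ into bias and variance given $(a,b)$ yields
$$\mathbb E\phi=\mathbb E\big\|\alpha'r(a)+\beta'r(b)-\gamma\omega(\pi(a)-\pi(b))\big\|^2+\frac{\omega'}{k^2}\,\mathbb E\sum_i\|a_i-b_i\|^2 .$$
The second term is at most $\frac{\omega'}k(2Y+2G+2V_A+2V_B)$. For the first, use $\|f+g\|^2\le(1+\frac\omega k)\|f\|^2+(1+\frac k\omega)\|g\|^2$ and the identity
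$$\mathbb E\|\alpha'r(a)+\beta'r(b)\|^2=\alpha'U_A+\beta'U_B-\omega'G .$$
They bound it by $\alpha'U_A+\beta'U_B-\omega'G+\frac\omega k(U_A+U_B+648Y)$. Adding the two terms,
$$U\le\alpha'U_A+\beta'U_B-\frac{\omega'}2G+\frac\omega k\,(4W_A+4W_B+652Y).\tag{7}$$

**Proof of (3):** Add four times (7) to (6). The terms with $G$ cancel. By (5) and $k\ge3000$,
$$W\le\Big(\alpha-\frac{2\omega}k\Big)W_A+\Big(\beta+\frac{34\omega}k\Big)W_B+\frac{20\omega}k(\sigma_A^2+\sigma_B^2)+10\omega\Delta .$$
Substitute $W_A\le\kappa_j\sigma_A^2$ and $W_B\le\kappa_{j-1}\sigma_B^2$. The coefficient of $\sigma_A^2$ is at most $\alpha\kappa_j$; this is where the bias $\gamma$ is needed. The coefficient of $\sigma_B^2$ is at most $\beta(1+36/k)\kappa_{j-1}=\beta\kappa_j$. Now (5) gives (3).

**Proof of (4):** We have $G\ge0$ and $G\ge U_A/2-U_B$, so $\frac{\omega'}2G\ge\frac{\omega}{4j}(U_A/2-U_B)$. Also $\gamma\le1/(4j)$. Plugging these bounds, (5), and (3) for $A$ and $B$ into (7) gives
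$$U\le\Big(\alpha-\frac\omega{8j}\Big)U_A+\beta\Big(1+\frac1{2j}\Big)U_B+\frac\omega k\,(45\sigma_A^2+45\sigma_B^2+1304\Delta).$$
Substitute $U_A\le1400j\sigma_A^2/k$ and $U_B\le1400(j-1)\sigma_B^2/k$. Then
$$kU\le(1400j\alpha-130\omega)\sigma_A^2+\beta(1400j-655)\sigma_B^2+1304\,\omega\Delta\le1400j\sigma^2 .$$

**The output:** One of the root's tuples has $\|r(x)\|^2\le U$. By (4) and Lemma 1,
$$\|\hat x-\bar p\|^2\le(\sqrt{1400J}+1)^2\sigma^2/k\le\varepsilon\sigma^2/2 .$$
Each summary holds at most $2k$ vectors.

**Resources:** The point $\pi(x)$ equals $y$ plus the entries of $\hat x-y-\nu\mathbf 1$ clipped to $[0,\theta]$. Here $\nu\ge0$ is the least value for which the clipped entries sum to at most $2M\theta$, and it is found by sorting.

The conditional expectation of $\psi$ is a sum over positions. That of $\phi$ is a sum over undecided positions plus the squared norm of one vector, which changes in at most $2s$ entries when $x_i$ is fixed. Keeping this vector in a persistent search tree makes each step cost $O(s\log(ks))$. ∎

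**Corollary 1 (Streams).** *An $\varepsilon$-coreset of $O(1/\varepsilon)$ vectors can be maintained deterministically for every prefix of an unbounded stream of $s$-sparse vectors, using $O(s/\varepsilon)$ words and $O(s\log(2s/\varepsilon))$ amortized operations per vector.*

*Proof.* Use $J=1$ and batches of $k$ vectors. Report each vector of the unfinished batch with weight $1/n$. If $A$ is the union of the finished batches, the squared error is at most $\alpha^2\varepsilon\sigma_A^2\le\varepsilon\sigma^2$. ∎

**Theorem 2 (Coreset for all trees).** *On $s$-sparse input and under any sequence of merges, Algorithm 3 maintains an $\varepsilon$-coreset of at most $3M+2=O(s/\varepsilon)$ vectors. For non-negative input it also satisfies $\|\hat p-\bar p\|_\infty\le\|\bar p_{-H}\|_1/(M-|H|)$ for every set $H$ of fewer than $M$ coordinates.*

*Proof.* By induction and Lemma 1, $m\in Q$. Hence the polytope is non-empty, and each of its points has weighted mean in $Q$. Both error bounds follow from Lemma 1 and (2).

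The support of a vertex is no larger than the number of tight constraints other than $w\ge0$. Lower constraints at coordinates where $y$ vanishes are redundant, and deleting them leaves at most $M$. If $\theta>0$, at most $2M$ upper constraints are tight, because the entries of $\sum_i w_ip_i-y$ are non-negative and sum to at most $2M\theta$. If $\theta=0$, all the $p_i$ are supported on the support of $y$, so at most $M$ upper constraints are non-trivial. With the two equalities, the total is at most $3M+2$. ∎

## 5 Lower Bounds

A *Gaussian tuple with covariance $\Sigma$* is a list of vectors such that, independently for each coordinate, their entries have law $N(0,\Sigma)$. All covariances below have diagonal entries at most $2$. For two tuples, let $\operatorname{dist}(z,z')=\max_i\|z_i-z_i'\|$.

We use Gaussian concentration [5, Theorem 5.5]: a $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\Lambda^2/2}$ for all real $\lambda$. A function of a Gaussian tuple that is $1$-Lipschitz for $\operatorname{dist}$ has $\Lambda\le\sqrt2$. For any $N$ such random variables, however dependent, it follows that
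$$\Pr[\pm(f_i-\mathbb Ef_i)\ge\rho]\le e^{-\rho^2/4},\qquad \mathbb E\max_{i\le N}(f_i-\mathbb Ef_i)\le2\sqrt{\ln N}.\tag{8}$$

### 5.1 Arbitrary Protocols

**Theorem 3.** *Let $\varepsilon<1/64$ and $d\ge\mathrm{St}(T)^3/\varepsilon^2$. Every protocol for $T$ in $\mathbb R^d$ has size at least $\mathrm{St}(T)/(80\varepsilon)$.*

*Proof.* Suppose the size $k$ is smaller, and let $h=\lfloor64\varepsilon k\rfloor+1$. Then $h\le k$. By (1), $h\le66\varepsilon k<\mathrm{St}(T)$, and hence $d\ge6400hk^2$.

By induction on the Strahler number, $T$ contains a subdivision of the complete binary tree of height $h$ whose leaves are leaves of $T$. Leave all other leaves empty and contract the paths. We may thus assume that $T$ is this binary tree.

**Templates:** Let $\delta=1/(2k)$. The *template of height $j$* is the Gaussian tuple
$$Z_j=(x,p_1,\dots,p_k),\qquad p_i=x+u+\xi_i .$$
Here $x$, $u$ and $\xi=(\xi_1,\dots,\xi_k)$ are independent, with covariances $(h-j)\delta$, $j\delta$ and $I-2\delta\mathbf 1\mathbf 1^\top$. The vector $x$ models the true mean, the $p_i$ model the forwarded vectors, and $u$ is their error, since $\sum_i\xi_i=0$.

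For $j<h$, take independent $x,g,u$ with variances $(h-j-1)\delta$, $\delta$, $j\delta$, and independent copies $\xi^A,\xi^B$ of $\xi$. Build $Z^A$ from $(x+g,u,\xi^A)$ and $Z^B$ from $(x-g,u,\xi^B)$. Both have the law of $Z_j$.

Their $2k$ vectors have the form $x+u+\eta_i$. With $\mathbf 1_A,\mathbf 1_B$ denoting the indicators of the two halves, $\eta$ has covariance
$$I-2\delta(\mathbf 1_A\mathbf 1_A^\top+\mathbf 1_B\mathbf 1_B^\top)+\delta(\mathbf 1_A-\mathbf 1_B)(\mathbf 1_A-\mathbf 1_B)^\top=I-\delta\mathbf 1\mathbf 1^\top.\tag{9}$$
On any fixed set $S$ of $k$ indices, this equals $(I-2\delta\mathbf 1\mathbf 1^\top)+\delta\mathbf 1\mathbf 1^\top$. So the tuple $Z^S$, made of $x$ and the vectors indexed by $S$, has exactly the law of $Z_{j+1}$.

**Realizing the templates:** The protocol chooses $S$ after seeing the data, and we show that this helps little. Call $(x,p_1,\dots,p_k)$ *realizable* at a node $v$ if some input below $v$ has these properties:

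- every leaf holds $k$ vectors, each of norm at most $2\sqrt d$;
- the mean of the input is $x$;
- every vector forwarded by $v$ is among $p_1,\dots,p_k$.

Let $F_v$ be the distance to the set of realizable tuples. We claim that, for $v$ of height $j$,
$$\mathbb EF_v(Z_j)\le5(j+1)\sqrt k.\tag{10}$$

At a leaf, $x$ is the mean of the $p_i$. Project the $p_i$ onto the ball of radius $2\sqrt d$ and use them as input. Since $\mathbb E\|p_i\|\le2\sqrt d$, (8) gives $\mathbb EF_v(Z_0)\le2\sqrt{\ln(k+1)}$.

Now let $v$ have children $A,B$ of height $j$. Inputs below $A$ and $B$ can be chosen separately. They have equal size, so their means are averaged, and $v$ forwards at most $k$ of the $2k$ listed vectors. Therefore
$$\min_SF_v(Z^S)\le\max\{F_A(Z^A),F_B(Z^B)\}.$$
There are at most $4^k$ sets $S$. Taking expectations and applying (8) on both sides,
$$\mathbb EF_v(Z_{j+1})-2\sqrt{k\ln4}\le5(j+1)\sqrt k+2\sqrt{\ln2},$$
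which proves (10).

**Error at the root:** A realizing input has variance at most $4d$. By correctness of the protocol, the distance from $x$ to the convex hull of the $p_i$ in $Z_h$ is therefore at most $2\sqrt{\varepsilon d}+2F_{\rm root}(Z_h)$.

This distance is at least the length of the component of $u$ orthogonal to $\xi_1,\dots,\xi_k$. These vectors span at most $k-1$ dimensions and are independent of $u$. A standard Gaussian vector in $\mathbb R^m$ has expected length at least $\sqrt{m-1}$. Hence, by (10),
$$\tfrac12\sqrt{hd/k}\le\sqrt{h\delta(d-k)}\le2\sqrt{\varepsilon d}+20h\sqrt k\le2\sqrt{\varepsilon d}+\tfrac14\sqrt{hd/k}.$$
This gives $h\le64\varepsilon k$, contradicting the choice of $h$. ∎

### 5.2 Sparse Vectors

The vectors above become denser as $\varepsilon$ decreases. To avoid this, we run the construction in many blocks of coordinates at once.

For a list $z=(z_1,\dots,z_q)$ of tuples, a non-empty set $\mathcal E$ of such lists, and radii $\rho=(\rho_1,\dots,\rho_q)$, let
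$$N(z;\mathcal E,\rho)=\min_{z'\in\mathcal E}\big|\{b:\operatorname{dist}(z_b,z'_b)\ge\rho_b\}\big| .$$
The sublevel sets of $N$ are open, so $N$ is measurable.

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_q)$ consist of independent Gaussian tuples, let $\Pr[Z\in\mathcal E]\ge e^{-L}$ for a Borel set $\mathcal E$, and let $t>0$. There are non-random radii with $\sum_b\rho_b\le4\sqrt{q(L+q)}+2q\sqrt t$ and $\mathbb EN(Z;\mathcal E,\rho)\le qe^{-t}$.*

*Proof.* Set $\mathcal E_q=\mathcal E$. Suppose $\mathcal E_b$ is a set of lists of length $b$, with probability $\mu_b>0$. Assign a prefix of length $b-1$ to the class $a\in\{1,2,\dots\}$ if its continuations in $\mathcal E_b$ have probability in $(e^{-a},e^{1-a}]$.

Since $\sum_{a\ge1}2^{-a}=1$, some class $a_b$ accounts for at least $2^{-a_b}\mu_b$ of the probability of $\mathcal E_b$. Call this class $\mathcal E_{b-1}$. Then $\mu_{b-1}\ge\mu_b(e/2)^{a_b}/e$. As $\mu_0=1$, we get $\sum_ba_b\le4(L+q)$.

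Put $\rho_b=2\sqrt{a_b}+2\sqrt t$. The bound on $\sum_b\rho_b$ follows from Cauchy–Schwarz. By (8), the distance from $Z_b$ to a set of probability at least $e^{-a_b}$ has mean at most $2\sqrt{a_b}$, and so is below $\rho_b$ with probability at least $1-e^{-t}$.

Fix $Z_1,\dots,Z_{b-1}$ and a prefix in $\mathcal E_{b-1}$ that attains $N$ for them. Apply the last bound to the continuations of this prefix. It shows that adding block $b$ increases the expectation of $N$ by at most $e^{-t}$. ∎

A protocol on a complete binary tree is *uniform* if nodes of equal height apply the same rule to the data in their subtrees. Every fixed merging rule, including Algorithms 2 and 3, gives a uniform protocol.

**Theorem 4.** *Let $\varepsilon\le1/4000$. A uniform protocol for $s$-sparse vectors of unbounded dimension, on the complete binary tree of height $h_0$, has size $k=\Omega(\min\{h_0,s^{1/3}\}/\varepsilon)$.*

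*Proof.* Let $h=\min\{h_0,\lfloor s^{1/3}/400\rfloor\}$. If $h=0$, (1) suffices. Otherwise use a subtree of height $h$ and leave the other leaves empty.

Let $\delta=1/(2h)$, and take $q=\lceil16k/h\rceil$ disjoint blocks of $s$ coordinates. Every leaf holds, for each block, $h$ vectors of norm at most $2\sqrt s$ supported on that block. A list of $q$ tuples is *realizable* if some such input has the listed block means and forwards only listed vectors. By uniformity, the set $\mathcal R$ of realizable lists depends only on the height and on the lengths of the tuples.

**Templates:** Blocks are independent. At height $j$, block $b$ has a tuple $(x,p_1,\dots,p_{k_b})$ with $p_i=x+u+\xi_i$. Now $x,u,\xi$ have covariances $\frac12+(h-j)\delta$, $\tau_b\delta$ and $C_b$, where $C_b\succeq0$ and $C_b\succeq I-2\delta\mathbf 1\mathbf 1^\top$. At the leaves, $k_b=h$, $\tau_b=0$ and $C_b=I-2\delta\mathbf 1\mathbf 1^\top$.

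In each block, couple two copies of the template as before. For a fixed set $S$ of at most $k$ indices in total, let $Z^S$ consist of the averaged means and the selected vectors. By (9), the selected $\eta_i$ in a block have covariance $C'\succeq I-\delta\mathbf 1\mathbf 1^\top$.

If at most $h$ vectors are selected in block $b$, then $C'-\delta\mathbf 1\mathbf 1^\top\succeq I-2\delta\mathbf 1\mathbf 1^\top\succeq0$. In this case we take $C_b=C'-\delta\mathbf 1\mathbf 1^\top$ and increase $\tau_b$ by one. Otherwise we take $C_b=C'$. In both cases $Z^S$ is a template of height $j+1$. Each selected vector keeps its leaf variance, which is at most $2$.

**Realizing the templates:** We claim that at each height $j$ there are a template $Z$ and radii $\rho$ with
$$\sum_b\rho_b\le14(j+1)q\sqrt h,\qquad \mathbb EN(Z;\mathcal R,\rho)\le f_j:=5^jqe^{-9h}.\tag{11}$$
For $j=0$, project onto the ball of radius $2\sqrt s$ and use (8) with $\rho_b=14\sqrt h$.

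For the inductive step, Markov's inequality shows that with probability at least $1/2$ the two children's values of $N$ sum to at most $4f_j$. In that event $N(Z^S;\mathcal R,\rho)\le4f_j$ for some $S$. There are at most $4^{qh}$ choices of $S$, so one fixed $S$ has this property with probability at least $e^{-3qh}$.

Take this $Z^S$ as the next template. Apply Lemma 2 to $\mathcal E=\{z:N(z;\mathcal R,\rho)\le4f_j\}$ with $L=3qh$ and $t=9h$, and add the resulting radii to $\rho$. Their sum grows by at most $14q\sqrt h$. By the triangle inequality, the new expectation is at most $4f_j+qe^{-9h}\le f_{j+1}$. This proves (11).

**Error at the root:** At each positive height, at most $q/16$ blocks have $k_b>h$. So at the root at most $q/8$ blocks have $\tau_b<h/2$. By (11), at most $q/16$ blocks have $\rho_b>448h^{3/2}$. Thus at least $3q/4$ blocks satisfy
$$k_b\le h,\qquad \tau_b\delta\ge\tfrac14,\qquad \rho_b\le448h^{3/2}\le\sqrt s/14 .$$

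In such a block, let $\Pi$ project onto the orthogonal complement of the $\xi_i$, whose dimension is at least $s-h\ge0.99s$. Apply Chebyshev's inequality to the Gram matrix of $\Pi x$ and $\Pi u$, using $s\ge400^3$. With probability at least $0.9$,
$$\|\Pi(\lambda x+\lambda'u)\|^2\ge\tfrac s9(\lambda^2+\lambda'^2)\quad\text{for all }\lambda,\lambda'.\tag{12}$$
Since $f_h\le q/1600$, there are an outcome of $Z$ and a realizable list such that at least $q/2$ of these blocks satisfy (12) and are within distance $\rho_b$ of that list.

Run the protocol on the realizing input, and let $w$ be the total output weight in one of these blocks. On the template, the error in the block is
$$(w-1/q)\,x+w\,u+\sum_iw_i\xi_i .$$
By (12), its norm is at least $\sqrt s\,(w+1/q)/7$. Passing to the actual input changes it by at most $\rho_b(w+1/q)$, which leaves at least $\sqrt s/(14q)$.

The total squared error is thus at least $s/(392q)$, while the variance is at most $4s$. Hence $q\ge1/(1568\varepsilon)>2$, and $k\ge h(q-1)/16=\Omega(h/\varepsilon)$. ∎

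## 6 Conclusion

The price of deterministic merging in vector summarization is the Strahler number of the tree, up to a constant factor. Streams therefore need no logarithmic overhead, while balanced trees need it no matter how much the nodes know. For $s$-sparse vectors, the price of one rule that serves all trees lies between $\Omega(s^{1/3})$ and $O(s)$; we have not determined the exponent. The lower bounds count retained vectors rather than bits, and the constants are not optimized.
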